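# The Price of Being Duality-free: Composition Optimization Is Quadratic in the Inner Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strongly convex problem $\min_{x\in\mathbb R^N}\frac1n\sum_iF_i(G(x))+\frac\lambda2\|x\|^2$, where the smooth inner function $G$ takes values in $\mathbb R^M$. We treat $G$ as known and count queries to the outer functions. If the Fenchel reformulation is convex-concave, then $O(nM\log(1/\varepsilon))$ queries suffice, whatever the value of $N$. We ask what remains of this dimension reduction when only the objective is convex. We give a duality-free cutting-plane method that uses $O(nM^2\log(1/\varepsilon))$ queries, with no dependence on $N$ or on the smoothness constants. We then prove that, at high accuracy, every randomized algorithm needs $\Omega(nM^2\log(1/\varepsilon)/\log M)$ queries, even if every $F_i$ is smooth and convex. Thus the dimension reduction survives the loss of duality, but the dependence on $M$ becomes quadratic, up to a factor $\log M$.

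## 1 Introduction

Finite-sum composition optimization is the problem

$$\min_{x\in\mathbb R^N}\Big\{P(x)=F(G(x))+R(x)\Big\},\qquad F=\frac1n\sum_{i=1}^nF_i,\quad G=\frac1m\sum_{j=1}^mG_j, \tag{1}$$

with outer functions $F_i:\mathbb R^M\to\mathbb R$ and inner functions $G_j:\mathbb R^N\to\mathbb R^M$. For convex $F$ it can be written as

$$\min_{x\in\mathbb R^N}\max_{z\in\mathbb R^M}\ \langle z,G(x)\rangle-F^*(z)+R(x). \tag{2}$$

Liu, Liu and Tao [1] observed that (2) need not be convex in $x$ even when $P$ is strongly convex. They therefore gave up the dual problem. Their duality-free methods replace each multiplier $\alpha_i\in\mathbb R^M$ by a vector $\beta_i=\partial G(x)^{\mathsf T}\alpha_i\in\mathbb R^N$, and $M$ does not appear in their rates.

This step discards something useful. When (2) is convex-concave, the unknown part of the problem is a convex problem in about $M$ variables, and about $M\log(1/\varepsilon)$ evaluations of $F$ solve it. That matters when $F$ is an expensive criterion applied to a few statistics of a large model. Without the convex-concave structure, the reduced objective $F(y)+\min\{R(x):G(x)=y\}$ is in general non-convex. So we ask:

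*Does the dimension of the dual variable still control the number of outer queries when the dual problem is of no use?*

Let $\Delta$ be the scale-free inverse accuracy defined in Section 2. We prove three things.

- A deterministic method needs only $O(nM^2\log(2+\Delta))$ outer queries (Theorem 1). For fixed $M$ this is a logarithmic number of passes over the outer functions, for every $N$ and all smoothness constants.
- Every randomized method needs $\Omega(nM^2\log\Delta/\log M)$ outer queries once $\Delta$ exceeds a fixed power of $nM$ (Theorem 2). This is the main result. It matches Theorem 1 up to the factor $\log M$.
- The lower bound holds with convex $F_i$, so that (2) is an exact reformulation. Convex-concave instances need only $O(nM\log(2+\Delta))$ queries (Proposition 1). The extra cost is therefore due to the non-convexity pointed out in [1].

These are bounds on information. We count neither arithmetic nor inner queries, and we do not claim that our method runs in polynomial time. The lower bound applies a fortiori when inner queries are charged.

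### 1.1 Related work

Variance reduction gives linear convergence for (1), with a query count that is polynomial in a condition number $\kappa$. Up to a factor $\log(1/\varepsilon)$, the bounds include $m+n+\kappa^3$ [2], $m+n+\kappa(m+n)^{2/3}$ [3] and $m+n+\kappa^{5/2}$ [4]. These methods are efficient, and their bounds also count inner queries. The center-of-gravity method [5] avoids polynomial dependence on $\kappa$, but it takes $O(N\log(1/\varepsilon))$ passes. We know of no earlier bound for (1) that avoids both dependences without a convex-concave structure, and of no lower bound superlinear in $M$.

Our method cuts at centerpoints, as in Basu and Oertel [6]. Rusciano [7] combined Euclidean centerpoints with a fixed-point theorem to get a query bound quadratic in the dimension on Hadamard manifolds. Chen, Li and Yannakakis [8] and Haslebacher et al. [9] used related ideas for contraction maps. Lemma 1 adapts this idea. What differs here is that the depth of the cut is governed by the rank of the Jacobian rather than by the dimension of the search space.

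For the cutting-plane game on hyperbolic space, Criscitiello and Boumal [10] proved a lower bound nearly linear in the dimension. Nearly quadratic lower bounds are known in convex optimization for oracles that return single bits [11] or only function values [12]. Our oracle returns exact values and full gradients. Our construction uses the classical maximum of functions with decreasing offsets [5] and local smoothing in the spirit of [13]. Its new part is a convex function on a large tree that factors exactly through a smooth map of low dimension.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $[b]=\{1,\dots,b\}$, and $B(y,\tau)$ for a closed ball. An $\varepsilon$-minimizer is a point with $P(x)\le\min P+\varepsilon$. Our assumptions follow [1].

**Assumption 1.** Each $\nabla F_i$ is bounded by $B_F$ and is $L_F$-Lipschitz. Each Jacobian $\partial G_j$ is bounded by $B_G$ and is $L_G$-Lipschitz.

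**Assumption 2.** $R(x)=\frac\lambda2\|x\|^2$ with $\lambda>0$, and $P$ is $\lambda$-strongly convex. Equivalently, $F\circ G$ is convex.

We put

$$\Delta=\frac{B_F^2B_G^2}{\lambda\varepsilon},\qquad \kappa=\frac{B_G^2L_F+B_FL_G}{\lambda}.$$

**Definition 1.** An *outer query* $(i,y)\in[n]\times\mathbb R^M$ returns $F_i(y)$ and $\nabla F_i(y)$. An algorithm knows the $G_j$ and all constants, and may be randomized. For all admissible $F_1,\dots,F_n$, it must output an $\varepsilon$-minimizer with probability at least $2/3$. We let $Q(n,M,\Delta)$ be the least query budget that suffices for all $N$, $m$, inner functions and constants with $B_F^2B_G^2/(\lambda\varepsilon)\le\Delta$.

All proofs are in the appendix.

## 3 The duality-free cutting-plane method for composition

We first record what duality provides. This is a standard consequence of the center-of-gravity method.

**Proposition 1.** Suppose Assumptions 1 and 2 hold and $F$ is convex. Suppose also that $\langle z,G(\cdot)\rangle+R$ is convex for every $z$ in the range of $\nabla F$. Then $O(nM\log(2+\Delta))$ outer queries suffice.

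In general we cannot cut in $\mathbb R^M$, so we cut in $\mathbb R^N$. We have

$$\nabla P(x)=J(x)^{\mathsf T}\begin{pmatrix}\nabla F(G(x))\\1\end{pmatrix},\qquad J(x)=\begin{pmatrix}\partial G(x)\\ \lambda x^{\mathsf T}\end{pmatrix}\in\mathbb R^{(M+1)\times N}. \tag{3}$$

Hence the normal of the cut at $x$ lies in a subspace of dimension at most $M+1$ that is known before the query. This subspace moves with $x$. The next lemma gives a point that is central for its own subspace.

**Lemma 1.** Let $\mathcal S\subset\mathbb R^N$ be finite and non-empty, and let $J:\mathbb R^N\to\mathbb R^{d\times N}$ be continuous. There is $x\in\operatorname{conv}\mathcal S$ such that, for every $a\in\mathbb R^d$,

$$\big|\{w\in\mathcal S:\langle a,J(x)(w-x)\rangle\ge0\}\big|\ge\frac{|\mathcal S|}{d+1}.$$

**Algorithm 1 (duality-free cutting planes).**

1. Cover $B(G(0),B_FB_G^2/\lambda)$ by at most $(1+4\Delta)^M$ closed balls of radius $\varepsilon/(2B_F)$.
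2. For each ball with non-empty preimage under $G$, put a point of least norm of that preimage into $\mathcal S_0$.
3. For $t=0,1,\dots$, while $\mathcal S_t\neq\emptyset$:
   - take $x_t$ from Lemma 1, applied to $\mathcal S_t$ and the map $J$ in (3);
   - compute $P(x_t)$ and $\nabla P(x_t)$ ($n$ queries);
   - set $\mathcal S_{t+1}=\{w\in\mathcal S_t:\langle\nabla P(x_t),w-x_t\rangle<0\}$.
4. Output the $x_t$ with the least objective value.

### 3.1 Convergence analysis

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Algorithm 1 outputs an $\varepsilon$-minimizer after at most

$$n\big(1+M(M+2)\ln(1+4\Delta)\big)$$

outer queries.

**Remark 1.** Neither $F$ nor any $F_i\circ G$ needs to be convex. The constants $L_F$ and $L_G$ are not used, since continuity of the derivatives is enough.

**Remark 2.** Differentiability cannot simply be dropped. If $F$ and $G$ are only Lipschitz and the oracle returns a Clarke subgradient, then $\Omega(\Delta^{1/4})$ queries can be necessary already for $M=3$ and $n=1$. See Appendix B.

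## 4 The lower bound for composition optimization

We hide a word $\sigma$ of length $K$ over an alphabet of size $b\approx M/6$, in such a way that each letter costs $\Omega(nb)$ queries. A point of $\mathbb R^b$ given to precision $1/\Delta$ can name a word of length about $b\log\Delta/\log b$, and we will reach this value of $K$. The difficulty is to keep the objective convex while $F$ sees only $O(b)$ smooth functions of $x$.

### 4.1 A convex function on a tree

Fix integers $b\ge8$ and $K\ge3b$, and put

$$r=(100b^3)^{-1/b},\qquad\theta=\frac{r^{2K}}{1000\,bK^2},\qquad\tau=\theta^6 .$$

Then $1-r\ge1/(2b)$, $\theta\le10^{-4}b^{-6}$ and $K\theta\le10^{-3}$. We call a map *tame* if it and its derivative are Lipschitz with constants $\theta^{-O(1)}$. All implied constants are absolute. We use the smoothed maximum

$$\operatorname{smax}(z)=\max\Big\{\langle\gamma,z\rangle+\tfrac\tau2(1-\|\gamma\|^2):\gamma\ge0,\ \textstyle\sum_j\gamma_j=1\Big\}.$$

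The nodes of the tree are the words over $[b]$ of length at most $K$, with root $\varnothing$. A node $v$ has length $|v|$, prefixes $v|i$ of length $i$, and children $vj$. Let $\operatorname{Off}(v)$ be the set of siblings of $v|1,v|2,\dots,v$. These are the nodes that branch off the path to $v$.

The variable $x\in\mathbb R^N$ has one coordinate for each node. For a leaf $u$, let $x^u$ be the indicator vector of its prefixes, and let $X$ be the convex hull of all $x^u$. Thus $x\in X$ describes a probability measure on the leaves, and $x_v$ is the mass below $v$. For any $x$, let $\bar x$ be its projection onto $X$ and let $d(x)=\|x-\bar x\|$. Put $X_+=\{x:d(x)\le2\tau\}$.

Define the convex functions

$$E_u(x)=\sum_{i=1}^Kr^i(x_{u|i}-1)\ \ (u\text{ a leaf}),\qquad E_v=\operatorname{smax}_{j\in[b]}E_{vj}\ \ (|v|<K),$$

$$T_v(x)=\operatorname{smax}\big\{r^{2k}x_v,\ 2r^k(r^k+E_v(x))\big\}-6k\theta\qquad(k=|v|\ge1),$$

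and write $\mathbf T_v=(T_{vj})_{j\in[b]}$. For a letter $s$ and offsets $\xi\in[0,\theta^4]^b$, define the *block*

$$h_{s,\xi}(z)=\operatorname{smax}\Big\{\operatorname{smax}_{j\ne s}(z_j+\xi_j),\ \ (1-\theta^2)\operatorname{smax}_{j\ne s}z_j+\theta^2\big(z_s-\tfrac\theta2\big)\Big\}.$$

The random offsets in the first entry prevent an algorithm from creating a tie and reading $s$ from the gradient. The second entry removes the offsets once $z_s$ is clearly the largest coordinate.

The *secret* consists of a leaf $\sigma=s_1\cdots s_K$ and offsets $\xi=(\xi_1,\dots,\xi_K)$ with $\xi_i\in[0,\theta^4]^b$. All letters and offsets are independent and uniform. Put

$$U^\xi_\varnothing=-1,\qquad U^\xi_{vs}=\operatorname{smax}\big\{U^\xi_v,\ h_{s,\xi_{|v|+1}}(\mathbf T_v)\big\},$$

$$p(x)=\frac{30}\tau\Big(\sqrt{d(x)^2+\tau^2}-\tau\Big)-1,\qquad f=\operatorname{smax}\{p,\ U^\xi_\sigma\}.$$

So $f$ penalizes both the distance from $X$ and the mass that branches off the path to $\sigma$.

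**Lemma 2.** The function $f$ is convex. Every $\theta$-minimizer $x$ of $f+\frac\theta2\|\cdot\|^2$ satisfies $\bar x_\sigma>1/2$, and therefore determines $\sigma$.

### 4.2 Constructing the inner function $G$

Define the margins

$$g_v=T_v-\operatorname{smax}_{c\in\operatorname{Off}(v)}T_c,\qquad g_\varnothing=+\infty,$$

and the regions

$$O_v=\{x\in X_+:\ g_v(x)\ge\theta,\ \ g_c(x)\le2\theta\text{ for every child }c\text{ of }v\}.$$

They do not depend on the secret. On each region, $U^\xi_\sigma$ depends on only a few known functions of $x$.

**Lemma 3.** Let $x\in O_v$ and $k=|v|$. The following identities hold at $x$.

(a) If $v$ is a proper prefix of $\sigma$, then $U^\xi_\sigma=\operatorname{smax}\{U^0_v,\ h_{s_{k+1},\xi_{k+1}}(\mathbf T_v)\}$. If $v=\sigma$, then $U^\xi_\sigma=U^0_v$.

(b) If $v$ first differs from $\sigma$ at position $a\le k$, where $v$ has the letter $j$, then $U^\xi_\sigma=T_{v|a}+\xi_{a,j}$.

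(c) If $1\le a\le k-b$, then $T_{v|a}=2r^a(r^a+E_\varnothing)-6a\theta$.

Part (c) expresses all distant ancestors through one scalar. This is what allows $K$ to be much larger than $b$. Put

$$W_v=\big(U^0_v,\ E_\varnothing,\ \mathbf T_v,\ (T_{v|a})_{k-b<a\le k}\big)\in\mathbb R^{2b+2},$$

with zeros in place of entries that do not exist. The right-hand sides in Lemma 3 define a tame function $\Phi_v$ on all of $\mathbb R^{2b+2}$ such that

$$U^\xi_\sigma=\Phi_v\circ W_v\quad\text{on }O_v. \tag{4}$$

The secret enters $\Phi_v$ but not $W_v$. We glue these local factorizations by passing the name of the current region to the outer function.

**Lemma 4.** There are a tame map $G^\circ:\mathbb R^N\to\mathbb R^{6b+7}$ with first coordinate $p$ and a radius $R_0=\theta^{-O(1)}$, both independent of the secret, and a tame function $F^\circ$ supported in $B(0,R_0)$, such that

$$f=p+F^\circ\circ G^\circ\quad\text{on }\mathbb R^N.$$

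Moreover, for each $y$, the restriction of $F^\circ$ to $B(y,\tau)$ is determined by the restrictions of $\Phi_v$ to $B(z,\tau)$ for at most two pairs $(v,z)$. These pairs depend only on $y$.

### 4.3 Complexity analysis

A *ball query* at $y$ returns the restriction of $F^\circ$ to $B(y,\tau)$. Put $q=\lfloor b/8\rfloor$ and $Q_0=\lfloor Kq/8\rfloor\ge3$.

**Lemma 5.** An algorithm that makes fewer than $Q_0$ ball queries outputs $\sigma$ with probability at most $e^{-K/8}$.

Next we divide $F^\circ$ among $n$ components, so that most component queries learn nothing about it.

**Lemma 6.** There are random smooth functions $\pi_1,\dots,\pi_n:\mathbb R^{6b+7}\to[0,1]$ with sum $1$, independent of the secret, that have the following properties.

(i) With probability at least $0.9$, their first and second derivatives are bounded by $(n/\theta)^{O(1)}$ on $B(0,R_0)$.

(ii) Consider any algorithm that makes at most $nQ_0/11$ value-and-gradient queries to the functions $\pi_iF^\circ$. Except with probability at most $2^{-Q_0}$, it can be simulated with fewer than $Q_0$ ball queries.

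**Theorem 2.** There are absolute constants $c,C>0$ such that, for all $M\ge56$, $n\ge1$ and $\Delta\ge(nM)^C$,

$$Q(n,M,\Delta)\ge c\,\frac{nM^2\log\Delta}{\log M}.$$

The bound holds already for instances with $m=1$, $\kappa\le\Delta$ and every $F_i$ convex.

**Corollary 1.** In the range of Theorem 2,

$$\Omega\Big(\frac{nM^2\log\Delta}{\log M}\Big)\le Q(n,M,\Delta)\le O\big(nM^2\log\Delta\big).$$

**Remark 3.** Since $\kappa\le\Delta$ on the hard instances, a bound of the form $O(nM\log(\kappa\Delta))$ is also impossible. For $n=1$ these instances satisfy the stronger assumption of [1] that every $F_i\circ G$ is convex.

## 5 Conclusions

The inner dimension controls the number of outer queries in composition optimization whether or not the Fenchel reformulation is convex-concave. With that structure, $O(M\log\Delta)$ passes suffice. Without it, the worst-case number is $M^2\log\Delta$, up to a factor $\log M$. We leave open this last factor, and whether a comparable query bound can be attained in polynomial time.

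## Appendix A: Analysis tools

We use the following standard results.

- **Helly's theorem.** Finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.
- **Kakutani's theorem.** A correspondence from a non-empty compact convex subset of $\mathbb R^N$ to itself has a fixed point if it has a closed graph and non-empty convex values.
- **Center of gravity [5].** A differentiable convex function with oscillation $V$ on a known $d$-dimensional compact convex set can be minimized to accuracy $\varepsilon$ with $O(d\log(2+V/\varepsilon))$ first-order queries.
- **Sudakov–Fernique, compared with a linear process.** Let $Y$ be a continuous centered Gaussian process on $B(0,R_0)\subset\mathbb R^d$ with $\mathbb E|Y(y)-Y(y')|^2\le\Lambda^2\|y-y'\|^2$. Then $\mathbb E\sup|Y|\le\mathbb E|Y(0)|+2\Lambda R_0\sqrt d$.

We also fix a smooth non-decreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

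**Lemma 7.** The function $\operatorname{smax}$ has the following properties.

1. It is convex and non-decreasing, commutes with adding a constant to all entries, and does not decrease when an entry is appended.
2. It satisfies $\max z\le\operatorname{smax}z\le\max z+\tau/2$. On a single entry it is the identity.
3. Entries that are at most $\max z-\tau$ can be deleted without changing its value.
4. The $\operatorname{smax}$ of $l$ functions that are $\Lambda$-Lipschitz and $L$-smooth is $\Lambda$-Lipschitz and $(L+l\Lambda^2/\tau)$-smooth.

*Proof.* Properties 1 and 2 follow from the definition. The gradient is the maximizer $\gamma$, which is the projection of $z/\tau$ onto the simplex. It is therefore $1/\tau$-Lipschitz in $z$, and the chain rule gives property 4. The maximizer has the form $\gamma_j=(z_j-c)_+/\tau$, and $\gamma_j\le1$ forces $c\ge\max z-\tau$. This gives property 3. ∎

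**Lemma 8.** Let $z^*=\max_{j\ne s}z_j$.

1. If $z_s\ge z^*+\theta$, then $h_{s,\xi}(z)=h_{s,0}(z)$.
2. If $z_s\le z^*+\theta/4$, then $h_{s,\xi}(z)=\operatorname{smax}_{j\ne s}(z_j+\xi_j)$.
3. If $z\in[-\frac12,3]^b$, then $z^*\le h_{s,\xi}(z)\le z^*+5\theta^2$.

*Proof.* Let $\mu=\operatorname{smax}_{j\ne s}z_j\in[z^*,z^*+\tau/2]$. The first entry of the block lies in $[\mu,\mu+\theta^4]$. The second equals $\mu+\theta^2(z_s-\mu-\theta/2)$. The second entry is at least $\mu+\theta^4+\tau$ in case 1, at most $\mu-\tau$ in case 2, and at most $\mu+4\theta^2$ in case 3. Now apply Lemma 7. ∎

## Appendix B: Proofs for the cutting-plane method

Since $\lambda x^*=-\partial G(x^*)^{\mathsf T}\nabla F(G(x^*))$, the minimizer satisfies $\|x^*\|\le D:=B_FB_G/\lambda$.

**Proof of Proposition 1.** Let $\mathcal C=\operatorname{conv}\{(G(x),R(x)):\|x\|\le D\}\subset\mathbb R^{M+1}$. On $\mathcal C$, the convex function $F(y)+t$ has minimum at most $P(x^*)$. Its oscillation is at most $2B_FB_GD+\lambda D^2/2=\frac52\Delta\varepsilon$.

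The center-of-gravity method therefore finds $(y,t)\in\mathcal C$ with $F(y)+t\le P(x^*)+\varepsilon$ in $O(M\log(2+\Delta))$ passes. Write $(y,t)$ as a convex combination $\sum_l\gamma_l(G(x_l),R(x_l))$. Put $\hat x=\sum_l\gamma_lx_l$ and $z=\nabla F(G(\hat x))$. The two convexity hypotheses give

$$F(y)+t\ge F(G(\hat x))+\langle z,y-G(\hat x)\rangle+t\ge F(G(\hat x))+R(\hat x).$$

So $\hat x$ is an $\varepsilon$-minimizer. ∎

**Proof of Lemma 1.** Call $\mathcal A\subset\mathcal S$ *large* if $|\mathcal A|>\frac d{d+1}|\mathcal S|$. For $x\in\operatorname{conv}\mathcal S$, put

$$\Gamma(x)=\{x'\in\operatorname{conv}\mathcal S:\ J(x)x'\in J(x)\operatorname{conv}\mathcal A\ \text{ for every large }\mathcal A\}.$$

Any $d+1$ large sets share an element. By Helly's theorem, the sets $J(x)\operatorname{conv}\mathcal A\subset\mathbb R^d$ have a common point. Since $\mathcal S$ is itself large, $\Gamma(x)$ is non-empty. It is convex. The graph of $\Gamma$ is closed, because $J$ is continuous and each $\operatorname{conv}\mathcal A$ is compact.

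Kakutani's theorem gives $x\in\Gamma(x)$. Suppose $\{w\in\mathcal S:\langle a,J(x)(w-x)\rangle<0\}$ were large. Then a convex combination of the corresponding vectors $J(x)(w-x)$ would be zero, although each has negative inner product with $a$. So this set is not large, which is the claim. ∎

**Proof of Theorem 1.** The cover in step 1 exists by the usual volume bound. One of its balls contains $G(x^*)$. The candidate $w$ chosen for that ball satisfies $\|G(w)-G(x^*)\|\le\varepsilon/B_F$ and $\|w\|\le\|x^*\|$. Hence $P(w)\le P(x^*)+\varepsilon$.

By (3) and Lemma 1, $|\mathcal S_{t+1}|\le(1-\frac1{M+2})|\mathcal S_t|$. The loop therefore ends after at most $1+(M+2)\ln|\mathcal S_0|$ iterations. In the iteration $t$ that removes $w$, convexity gives

$$P(w)\ge P(x_t)+\langle\nabla P(x_t),w-x_t\rangle\ge P(x_t).$$

So the output is an $\varepsilon$-minimizer. ∎

**Proof of Remark 2.** Let $\Sigma\subset\mathbb R^N$ be the probability simplex. Let $u_1,\dots,u_N$ be equally spaced points of the unit circle, surrounded by disjoint closed arcs $I_s$ of length $1/N$. Let $x_{(1)}\ge x_{(2)}$ be the two largest coordinates of $x$, and let $j(x)$ be an index of the largest. Put

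$$G(x)=\big(x_{(2)}+2\operatorname{dist}(x,\Sigma),\ (x_{(1)}-x_{(2)})u_{j(x)}\big),\qquad F^{(s)}(t,y)=t+\|y\|\,\phi_s(y/\|y\|).$$

Here $\phi_s$ takes values in $[0,1]$, is smooth and $O(N)$-Lipschitz, vanishes at $u_s$, and equals $1$ outside $I_s$. Then $B_G=O(1)$ and $B_F=O(N)$, and

$$F^{(s)}(G(x))=\max_{j\ne s}x_j+2\operatorname{dist}(x,\Sigma)$$

is convex. Take $\lambda=\varepsilon=1/(4N)$, so that $\Delta=O(N^4)$. The projection of an $\varepsilon$-minimizer onto $\Sigma$ has all coordinates $j\ne s$ at most $3/(8N)$, so it identifies $s$.

At $y=0$ let the oracle return the subgradient $(1,0)$. Any other answer depends on $s$ only when $y/\|y\|\in I_s$. Each query thus tests at most one value of $s$, and $\Omega(N)$ queries are needed. ∎

## Appendix C: Proof of the lower bound

By Lemma 7, the functions $E_v$, $T_v$ and $U_v^\xi$ are convex and $2\sqrt K$-Lipschitz. They and the finite margins $g_v$ are tame, since their formulas have depth $O(K)$ and each $\operatorname{smax}$ has at most $bK$ entries. The function $p$ is convex and tame.

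Let $\hat E_v$ and $\hat T_v$ be defined like $E_v$ and $T_v$, with $\max$ in place of $\operatorname{smax}$.

**Lemma 9.** For $x\in X_+$ and $|v|\ge1$, the following hold.

1. $|E_v(x)-\hat E_v(\bar x)|\le\theta^5$, $\ |T_v(x)-\hat T_v(\bar x)|\le\theta^5$, and $-\frac12\le T_v(x)\le3$.
2. For each child $c$ of $v$, we have $T_c\le T_v-5\theta$ and $g_c\le g_v-5\theta$ at $x$. The nodes with positive margin lie on one path from the root.
3. $0\le U_v^\xi(x)-\max_{c\in\operatorname{Off}(v)}T_c(x)\le\theta/10$.

In addition, every $x\in\mathbb R^N$ with $d(x)\ge\tau$ satisfies $f(x)=p(x)\ge6$.

*Proof.* Smoothing changes $E_v$ and $T_v$ by at most $2K\tau$. Moving from $x$ to $\bar x$ changes them by at most $4\sqrt K\tau$. The total is at most $\theta^5$. On $X$ we have $\hat E_v\le0$, and so, with $k=|v|$,

$$0\le r^{2k}\bar x_v\le\hat T_v(\bar x)+6k\theta\le2r^{2k}. \tag{5}$$

This proves part 1.

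On $X$ we have $\bar x_c\le\bar x_v$ and $\hat E_c\le\hat E_v$. So each entry in the maximum defining $\hat T_c$ is either negative or at most the corresponding entry for $v$. Hence $\hat T_c\le\hat T_v-6\theta$, and part 1 gives $T_c\le T_v-5\theta$. Since $\operatorname{Off}(c)\supset\operatorname{Off}(v)$, the inequality for margins follows.

If two nodes not on a common path had positive margins, then so would two sibling ancestors of theirs. Each of these siblings would have a larger value of $T$ than the other, which is impossible. This proves part 2. Part 3 follows from Lemma 8(3) and $5\theta^2+K\tau\le\theta/10$.

Finally, if $d(x)\ge\tau$, then $p(x)\ge10d(x)/\tau-1\ge6+2\sqrt Kd(x)$. On the other hand $U^\xi_\sigma(x)\le4+2\sqrt Kd(x)$. Hence $f(x)=p(x)$. ∎

**Proof of Lemma 2.** Convexity follows from Lemma 7.

Let $c\in\operatorname{Off}(\sigma)$. At $x^\sigma$ the mass of $c$ is zero and $\hat E_c\le-r^{|c|}$, so $\hat T_c\le0$. By Lemma 9, $f(x^\sigma)\le\theta$. Since $\|x^\sigma\|^2=K+1$, the optimal value is at most $K\theta$.

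A $\theta$-minimizer $x$ therefore has $f(x)\le2K\theta<6$, which forces $d(x)<\tau$. For $c\in\operatorname{Off}(\sigma)$, inequality (5) and Lemma 9 give

$$r^{2K}\bar x_c\le f(x)+\theta^5+6K\theta\le9K\theta .$$

Summing over at most $bK$ nodes gives $1-\bar x_\sigma\le9/1000$. ∎

**Proof of Lemma 3.** By Lemma 9(2), $g_{v|i}\ge\theta$ for all $i\le k$.

(a) Lemma 8(1) applies to the first $k$ blocks, so $U_v^\xi=U_v^0$. Suppose $k<K$, and let $c=\sigma|(k+1)$. Since $g_c\le2\theta$, Lemma 9(3) gives $U_c^\xi\ge T_c-3\theta$. Every later block involves only proper descendants of $c$, so it is at most $T_c-5\theta+5\theta^2$. These blocks can be deleted one after another. Hence $U_\sigma^\xi=U_c^\xi$.

(b) Every $c\in\operatorname{Off}(v|a)$ satisfies $T_c\le T_{v|a}-\theta$, and $\sigma|a$ is such a node. By Lemma 8(2) and Lemma 7(3), the $a$-th block of $\sigma$ equals $T_{v|a}+\xi_{a,j}$. By Lemma 9, $U^\xi_{\sigma|(a-1)}\le T_{v|a}-\theta/2$. Every later block is at most $T_{\sigma|a}\le T_{v|a}-\theta$. So only the $a$-th block remains.

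(c) Let $c\in\operatorname{Off}(v)$ have length $i$. From $g_v\ge\theta$ and Lemma 9(1) we get $\hat T_c(\bar x)\le\hat T_v(\bar x)$. By (5), $\bar x_c\le2r^{2(k-i)}$. Hence, for $i\le k$,

$$1-\bar x_{v|i}=\sum_{c\in\operatorname{Off}(v|i)}\bar x_c\le\frac{2b\,r^{2(k-i)}}{1-r}.$$

For any leaf $u$ below $v$, this gives

$$-\hat E_u(\bar x)\le\sum_{i\le k}\frac{2b\,r^{2k-i}}{1-r}+\sum_{i>k}r^i\le\frac{3b\,r^k}{(1-r)^2}\le12b^3r^b\,r^a\le\frac{r^a}8 .$$

So for $i\le a$ we have $\hat E_{v|i}(\bar x)\ge-r^a/8$. We also have $\bar x_{v|i}\ge7/8$, because $r^i(1-\bar x_{v|i})\le-\hat E_u(\bar x)$. Every sibling $c$ of $v|i$ then satisfies

$$\hat E_c(\bar x)\le r^i(\bar x_c-1)\le-\tfrac78r^a.$$

Since $r^{2a}\ge1000\theta$, these gaps survive the errors in Lemma 9(1), and the siblings can be deleted. Thus $E_\varnothing=E_{v|1}=\dots=E_{v|a}$ at $x$.

Finally, the second entry in $T_{v|a}$ is at least $\frac74r^{2a}-2\theta^5$, while the first is at most $r^{2a}+2\tau$. So the first entry can be deleted. ∎

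**Proof of Lemma 4.**

*A partition of unity.* With sums over the children $c$ of $v$, define

$$\chi_v=\psi\Big(\frac{g_v}\theta-1\Big)-\sum_c\psi\Big(\frac{g_c}\theta-1\Big),\qquad\tilde\chi_v=\psi\Big(\frac{g_v}\theta\Big)-\sum_c\psi\Big(\frac{g_c}\theta-2\Big).$$

On $X_+$, at most one child of $v$ has positive margin, and in that case $g_v\ge5\theta$. This gives three facts on $X_+$.

- Both functions take values in $[0,1]$, and $\sum_v\chi_v=1$ by telescoping.
- If $\chi_v(x)>0$, then $x\in O_v$ and $\tilde\chi_v(x)=1$.
- For each parity of $|v|$, at most one node has $\tilde\chi_v(x)>0$. Indeed, such a node has $g_v>0$ and $g_c<3\theta$ for all its children. By Lemma 9(2), two such nodes lie on one path and their lengths differ by at most one.

*The inner map.* There are at most $b^{K+1}\le\lfloor1/\theta\rfloor^b$ nodes. We can therefore give them distinct integer addresses $A_v\in[0,1/\theta]^b$. Let $\zeta(x)=1-\psi(d(x)^2/\tau^2-1)$. This function equals $1$ when $d(x)\le\tau$ and is supported in the interior of $X_+$. Put

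$$G^\circ=(p,y^0,y^1),\qquad y^e=\zeta\sum_{|v|\equiv e\ (\mathrm{mod}\ 2)}\big(\chi_v,\ \tilde\chi_vA_v,\ \tilde\chi_vW_v\big)\in\mathbb R^{3b+3}.$$

Each summand multiplied by $\zeta$ is tame. A non-negative function has zero gradient where it vanishes. So at every point at most two of these terms have a non-zero value or derivative, and $G^\circ$ is tame.

*The outer function.* Let $\omega(A)=1-\psi(16\|A\|^2)$. Fix a smooth function $\operatorname{cl}:\mathbb R\to[-5,5]$ with bounded first and second derivatives that is the identity on $[-4,4]$. For $y=(p,y^0,y^1)$ with $y^e=(t^e,A^e,z^e)$, put

$$\Psi(y)=\sum_{e\in\{0,1\}}t^e\sum_v\omega(A^e-A_v)\operatorname{cl}\big(\Phi_v(z^e)\big).$$

The supports of the functions $\omega(\cdot-A_v)$ are at distance at least $1/2$ from each other. On the image of $G^\circ$ we have $t^e\ge0$ and $t^0+t^1\le1$, so $|\Psi|\le5$ there.

Suppose $d(x)\le\tau$. Whenever $t^e>0$, the three facts show that $y^e=(\chi_v,A_v,W_v)$ for a node $v$ with $x\in O_v$. By (4), $\Psi(G^\circ(x))=U_\sigma^\xi(x)$. If instead $d(x)\ge\tau$, then $f(x)=p(x)\ge6$. In both cases

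$$f=\operatorname{smax}\{p,\Psi\circ G^\circ\}.$$

On the image of $G^\circ$, the difference $\operatorname{smax}\{p,\Psi\}-p$ vanishes when $p\ge6$. The rest of the image lies in a fixed ball of radius $R_1=\theta^{-O(1)}$, and we take $R_1\ge1$. So we may take $R_0=2R_1$ and

$$F^\circ(y)=\big(1-\psi(\|y\|^2/R_1^2-1)\big)\big(\operatorname{smax}\{p,\Psi(y)\}-p\big).$$

This function is tame. For each $e$, the ball $B(A^e,\tau)$ meets the support of $\omega(\cdot-A_v)$ for at most one $v$. This proves the last claim of the lemma. ∎

**Proof of Lemma 5.** We reduce to a game. The levels $1,\dots,K$ are solved in order, and solving level $i$ discloses $s_i$ and $\xi_i$. At the first unsolved level $i$, the player has two kinds of move.

- A *guess* marks one letter.
- A *probe* at $z\in\mathbb R^b$ marks the first index that maximizes $z_j$. It also marks every $j$ with $z_j+\xi_{i,j}\ge\max_l(z_l+\xi_{i,l})-3\tau$.

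The marked letters and their offsets are disclosed. The move solves the level if it marks $s_i$. Otherwise it is a *miss*.

*Simulating a query.* We show that $\Phi_v$ can be determined on a ball of radius $\tau$ with at most one miss. As long as $v$ properly extends the solved prefix, guess its next letter. If a guess misses, or if $v$ disagrees with a solved letter, then we know $a$ and $\xi_{a,j}$ from Lemma 3(b). This determines $\Phi_v$.

Otherwise $v$ is a prefix of $\sigma$. Then $\Phi_v$ is known unless level $i=|v|+1$ exists and is unsolved. In that case, probe at the vector $z$ formed by the $\mathbf T_v$-coordinates of the center of the ball. If the probe solves the level, we are done.

If the probe misses, Lemma 8(2) applies throughout $B(z,\tau)$. On this ball every unmarked entry is at least $\tau$ below a marked one, so it can be deleted. The disclosed offsets therefore determine the block on the ball.

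By Lemma 4, a ball query costs at most two misses. A correct output $\sigma$ solves all remaining levels without a miss. So a successful algorithm yields a player who finishes with fewer than $2Q_0\le Kq/4$ misses. If the algorithm fails, we let the player continue until all levels are solved.

*The cost of one level.* Condition on the history before level $i$. The pair $(s_i,\xi_i)$ still has its original distribution. Consider the fictitious run in which the first $q$ moves at this level are all declared misses. This run does not depend on $s_i$.

In the fictitious run, a disclosure imposes only separate upper bounds on the offsets of letters not yet marked. Given the record so far, those offsets are therefore independent, and each is uniform on an interval from $0$ to some $u_j\ge\xi_{i,j}$.

A probe marks more than two new letters only if two letters $j,l$ not yet marked satisfy

$$|z_j+\xi_{i,j}-z_l-\xi_{i,l}|\le3\tau.$$

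If $u_j\ge\theta^5$, this has conditional probability at most $6\theta$. The probability that some offset at this level is below $\theta^5$ is at most $b\theta$. Hence, except with probability at most $b\theta+6qb^2\theta\le1/4$, the fictitious run marks at most $2q\le b/4$ letters.

In that case it marks $s_i$ with probability at most $1/4$. The real and fictitious runs agree until $s_i$ is marked. So level $i$ costs at least $q$ misses with conditional probability at least $1/2$.

The number of such levels stochastically dominates a binomial variable with parameters $K$ and $1/2$. By Hoeffding's inequality, it is below $K/4$ with probability at most $e^{-K/8}$. ∎

**Proof of Lemma 6.** Let $\ell=6b+7$ and $\rho=\tau/(2nQ_0\ell)$. Fix a smooth $\varphi$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\varphi(t-l)^2=1$. With independent standard Gaussians $\eta_{i,l}$, put

$$Z_i(y)=\sum_{l\in\mathbb Z^\ell}\eta_{i,l}\prod_{k=1}^\ell\varphi(y_k/\rho-l_k).$$

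At each $y$, the values $Z_1(y),\dots,Z_n(y)$ are independent standard Gaussians. At two points with $\|y-y'\|_\infty>2\rho$, the fields and their derivatives involve disjoint sets of the $\eta_{i,l}$. Define

$$w_i=\prod_{j=1}^n\psi\big(n(Z_i-Z_j)+1\big),\qquad\pi_i=\frac{w_i}{\sum_jw_j}.$$

The denominator is at least $1$, since $w_i=1$ wherever $Z_i$ is largest.

(i) Each partial derivative of $Z_i$ of order at most three has standard deviation $O(\rho^{-3})$ at every point. By Sudakov–Fernique, each partial derivative of order at most two has expected maximum modulus $(n/\theta)^{O(1)}$ on $B(0,R_0)$. Sum over these $O(n\ell^2)$ processes, and apply Markov's inequality and the chain rule.

(ii) Classify the queries $(i,y)$ in order.

- A query is *old* if $y$ is within $\ell_\infty$-distance $2\rho$ of an earlier query that was not blank.
- A query that is not old is *blank* if $Z_i(y)<\max_jZ_j(y)-1/n$.
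- Every other query is an *anchor*.

At a blank query, $\pi_i$ vanishes near $y$, so the answer is zero. Every other query lies within Euclidean distance $2\rho\sqrt\ell\,nQ_0\le\tau$ of an anchor made no later than it. A simulator that samples the fields itself therefore needs only one ball query per anchor.

It remains to bound the number of anchors. Fix the secret, the algorithm's random seed, and a set $I$ of $Q_0$ query times. Consider a modified run in which each query that is not old is declared an anchor if its time is in $I$, and blank otherwise. Blank queries receive the answer zero without any inspection of the fields.

In this run, the fields at each declared anchor are independent of everything inspected before. The inequality $Z_i(y)\ge\max_jZ_j(y)-1/n$ therefore holds there with conditional probability at most

$$\frac1n+\frac1{n\sqrt{2\pi}}\le\frac2n.$$

If the first $Q_0$ anchors of the true run occur at the times in $I$, then the two runs agree up to the last of these times, and all $Q_0$ inequalities hold. A union bound over $I$ shows that a run of $Q\le nQ_0/11$ queries has $Q_0$ or more anchors with probability at most

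$$\binom Q{Q_0}\Big(\frac2n\Big)^{Q_0}\le\Big(\frac{2eQ}{nQ_0}\Big)^{Q_0}\le2^{-Q_0}.$$

This proves (ii). ∎

**Proof of Theorem 2.**

*The instance.* Take $b=\lfloor(M-8)/6\rfloor\ge8$. Let $L=(n/\theta)^{O(1)}$ be a deterministic bound on the smoothness constants of all $n\pi_iF^\circ$ on the event in Lemma 6(i). Let $H$ be the Huber function that equals $\|y\|^2/2$ on $B(0,2R_0)$ and is affine in $\|y\|$ outside it. Define

$$G(x)=\big(G^\circ(x),\,H(G^\circ(x))\big),\qquad F_i(y,t)=y_1+n\pi_i(y)F^\circ(y)+L\big(H(y)-t\big),$$

where $y_1$ is the first coordinate of $y$. Pad $G$ with zero coordinates up to dimension $M$, and let the $F_i$ ignore them. Take $m=1$ and $\lambda=\varepsilon=\theta$.

The map $G$ is deterministic. By Lemma 4, $F\circ G=p+F^\circ\circ G^\circ=f$, so Assumption 2 holds.

On the event in Lemma 6(i), each $F_i$ is convex where $\|y\|<2R_0$, by the choice of $L$. It is also locally convex where $\|y\|>R_0$, because $F^\circ$ vanishes there. Hence it is convex. On the same event, Assumption 1 holds with all four constants equal to $(n/\theta)^{C_1}$ for an absolute $C_1\ge1$.

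*The number of queries.* Suppose an algorithm as in Definition 1 has a budget of at most $nQ_0/11$ queries. On our random instance it outputs an $\varepsilon$-minimizer with probability at least $0.9\cdot\frac23=0.6$. By Lemma 2, it then identifies $\sigma$.

A query to $F_i$ can be answered with one query to $\pi_iF^\circ$. By Lemmas 5 and 6, the algorithm identifies $\sigma$ with probability at most $2^{-Q_0}+e^{-K/8}<0.2$. This contradiction shows that more than $nQ_0/11=\Omega(nbK)$ queries are needed.

*The choice of $K$.* For $K\ge3b$,

$$\log\frac1\theta=\frac{2K}b\log(100b^3)+\log(1000\,bK^2)=O\Big(\frac Kb\log b\Big).$$

Both $B_F^2B_G^2/(\lambda\varepsilon)$ and $\kappa$ are at most $(n/\theta)^{4C_1+2}$. Take $K=\lfloor c_1b\log\Delta/\log b\rfloor$, with $c_1>0$ small enough that $\theta^{-(4C_1+2)}\le\sqrt\Delta$.

If $\Delta\ge(nM)^C$ with $C$ large enough, then $K\ge3b$ and $n^{4C_1+2}\le\sqrt\Delta$. Both quantities are then at most $\Delta$, and

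$$nbK=\Omega\Big(\frac{nM^2\log\Delta}{\log M}\Big).$$

This completes the proof. ∎
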